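# CONVERGENCE IN TOTAL VARIATION OF THE ORDERED SPACINGS OF DEPENDENT OBSERVATIONS, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

The ordered spacings of $n$ dependent observations in $[0,1]$ are shown to approach those of an independent uniform sample in total variation. It suffices that the conditional densities given the past have uniformly bounded variation, and that the supremum distance from $m$ of a sum of $m$ consecutive ones be $O(m^H)$ in root mean square, with $H<\frac34$. Neither mixing nor stationarity is assumed. Every test based on ordered spacings then keeps its asymptotic level, even when the quantile process diverges. The exponent $\frac34$ is best possible. For the probability transform of a stationary Gaussian sequence with spectral density bounded away from zero and correlations asymptotic to $ck^{-\alpha}$, where $c,\alpha>0$, the convergence holds if and only if $\alpha>\frac12$.

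*Key words and phrases.* Ordered spacings, total variation, tests of fit, long memory.

## I. ORDERED SPACINGS

**1. Introduction.** Let $X_1,\dots,X_n$ be rv's in $[0,1]$ adapted to $\sigma$-fields $\mathscr F_0\subset\dots\subset\mathscr F_n$, and let $X_t$ have a conditional density $p_t$ given $\mathscr F_{t-1}$. All of these may depend on $n$. The observations cut $[0,1]$ into $n+1$ *gaps*, whose lengths $D_{n0}\le\dots\le D_{nn}$ are the *ordered spacings*. Our subject is

$$\Delta_n=\sup_E\big|P\{(D_{n0},\dots,D_{nn})\in E\}-Q\{(D_{n0},\dots,D_{nn})\in E\}\big| ,$$

where $Q$ always refers to independent Uniform $(0,1)$ observations.

Shorack (1972) developed the limit theories of the quantile process and of the ordered spacings side by side, for independent observations. The first theory does not survive dependence. The limiting covariance changes under weak dependence, and the normalization changes under long memory (Dehling and Taqqu (1989)). We show that, for conditional densities with some smoothness, the second theory survives unchanged well into the range of long memory.

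The main result of Part I is Theorem 1, an inequality for $\Delta_n$. Corollary 1 is its most convenient form, and contains the first assertion of the summary. The proof has three steps. Lemma 1 makes a very rough comparison of the order statistics under $P$ and $Q$. Proposition 1 deduces that the lengths of the gaps say little about their locations. An expansion of order about $\log n$ then converts this into a bound on $\Delta_n$.

Part II applies the result to tests of fit, and Section 6 discusses earlier work. Theorem 2 is a converse. Examples 2 and 3 show that both exponents in Corollary 1 are best possible. Theorem 3 treats Gaussian sequences.

Write $N_t$ for the unordered set $\{X_1,\dots,X_t\}$, and put

$$d_t=p_t-1,\qquad A_{ij}=\sum_{i<t\le j}d_t,\qquad \lambda=\log n .$$

Norms and inner products of functions refer to Lebesgue measure on $[0,1]$. Throughout, $n$ exceeds a suitable absolute constant. In Sections 2 to 4 the constants $C,C_0,C_1,\dots$ are absolute, and $C$ may change from line to line.

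**2. The order statistics.** Fix an integer $\kappa$ with $n^{1/2}\le\kappa\le n$, and divide $[0,1]$ into $\kappa$ equal *cells*. Let $\bar p_t$ be obtained by averaging $p_t$ over each cell, and let

$$\omega_t=\int\big(p_t^{1/2}-\bar p_t^{1/2}\big)^2 .$$

The next condition is temporary. We will enforce it later by stopping.

CONDITION 0. Almost surely $\sum_1^n\omega_t\le\kappa$, and $\|p_t\|_2\le2n$ and $\|A_{0t}\|_2^2\le16n\kappa$ for all $t$.

LEMMA 1. *If Condition 0 holds and $n/3\le m\le n$, then for every measurable set $E$*

$$P(N_m\in E)\le n^{C_0\kappa}\,Q(N_m\in E)+2e^{-\kappa}.\tag{1}$$

PROOF. (a) For a possible vector $c=(c_1,\dots,c_\kappa)$ of cell counts of $N_m$, let $I(c)=\sum c_i\log(\kappa c_i/m)$. Let $w$ equal $(\kappa c_i/m)^{1/2}$ on the $i$th cell. The partial products of $w(X_t)\exp\{-\int(w-1)p_t\}$ form a supermartingale. Since $\int w^2=1$,

$$\sum_1^m\int(w-1)p_t=-\frac m2\|w-1\|_2^2+\int(w-1)A_{0m}\le\frac{\|A_{0m}\|_2^2}{2m}\le24\kappa .$$

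When the counts equal $c$ we have $\prod_1^m w(X_t)=e^{I(c)/2}$. Hence $P(c)\le e^{24\kappa-I(c)/2}$. There are at most $(m+1)^\kappa$ vectors $c$. So, for $C$ large, those with $I(c)>C\kappa\lambda$ have total probability at most $e^{-\kappa}$. Call the others *typical*. The standard multinomial bound $Q(c)\ge(m+1)^{-\kappa}e^{-I(c)}$ gives $Q(c)\ge n^{-C\kappa}$ for typical $c$.

(b) Let $Z_t=\prod_{s\le t}\bar p_s(X_s)/p_s(X_s)$ and $\varepsilon=1/\lambda$. For $0\le z\le n^4$,

$$z^{1+\varepsilon}-1-(1+\varepsilon)(z-1)\le C(z^{1/2}-1)^2 .$$

Indeed, the left side is at most $(z-1)^2$ when $z\le4$, and at most $e^4z$ when $4\le z\le n^4$. Take $z=p_t/\bar p_t$, with $z=0$ where $\bar p_t=0$. Then $\int z\le1$, and so

$$\int_{z>n^4}p_tz^\varepsilon\le e^4n^{-2}\int p_tz^{1/2}\le e^4n^{-2}\|p_t\|_2\le C/n .$$

It follows that $\int p_tz^\varepsilon=\int\bar p_tz^{1+\varepsilon}\le1+C(\omega_t+1/n)$. Thus $Z_t^{-\varepsilon}\exp\{-C\sum_{s\le t}(\omega_s+1/n)\}$ is a supermartingale, and $EZ_m^{-\varepsilon}\le e^{C\kappa}$. By Markov's inequality, $P(Z_m<n^{-C\kappa})\le e^{-\kappa}$ for a larger $C$.

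(c) Fix $c$, and give the $i$th cell $c_i$ slots. Put each $X_t$ in the first free slot of its cell, discarding it if there is none. Let $f_t$ be the probability that the slots form a configuration in $E$ if those still free at time $t$ are filled independently and uniformly from their cells. Then $f_0=Q(N_m\in E\mid c)$.

The average of $f_t$ as $X_t$ ranges over any one cell is $f_{t-1}$. Since $\bar p_t$ is constant on cells, $Z_tf_t$ is a supermartingale. If $N_m$ has counts $c$ and lies in $E$, then $f_m=1$. Therefore

$$P(N_m\in E,\ \text{counts}=c,\ Z_m\ge n^{-C\kappa})\le n^{C\kappa}Q(N_m\in E\mid c).$$

Sum over typical $c$, and use (a) and (b). □

**3. The order in which the gaps occur.** The passage to an $R$th power in the next proof is borrowed from the method of dependent random choice; see Fox and Sudakov (2011).

LEMMA 2. *Let $R$ be a positive integer and $\delta>0$. Let $a$ be a random vector in a Euclidean space of dimension at most $R^2$, with*

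$$Ee^{\langle y,a\rangle}\le\exp(R+\delta\|y\|^2)\qquad\text{for all }y.\tag{2}$$

*If $a'$ is an independent copy of $a$, then $(E|\langle a,a'\rangle|^k)^{1/k}\le CkR\delta$ for all $k\ge1$.*

PROOF. Let $S$ be the sum of $R$ further independent copies. Let $\zeta$ be an independent standard normal vector, and put $\beta=1/(8R\delta)$. By (2),

$$Ee^{\beta\|S\|^2}=Ee^{(2\beta)^{1/2}\langle\zeta,S\rangle}\le e^{R^2}Ee^{\|\zeta\|^2/4}\le e^{2R^2}.$$

Let $u=\pm1/(4R\delta)$, so that $\delta u^2=\beta/(2R)$. Jensen's inequality, (2), and Jensen's inequality again give

$$\big(Ee^{u\langle a,a'\rangle}\big)^R\le Ee^{u\langle a,S\rangle}\le e^REe^{\delta u^2\|S\|^2}\le e^{2R}.$$

So $E\exp\{|\langle a,a'\rangle|/(4R\delta)\}\le2e^2$, and the moment bounds follow. □

We now introduce a norm. An *atom of type* 0 is a function $e$ with $\|e\|_2\le1$. For $K=\kappa,2\kappa,4\kappa,\dots$ not exceeding $n$, an *atom of type* $K$ is a step function with at most $K$ steps and $\|e\|_\infty\le(n/K)^{1/2}$. The steps may be placed anywhere. There are at most $C\lambda$ types. Define

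$$\|e\|_*=\inf\Big\{\sum|c_i|:\ e=\sum c_ie_i\ \text{a.e., a finite combination of atoms}\Big\}.$$

Clearly

$$(\kappa/n)^{1/2}\|e\|_2\le\|e\|_*\le\|e\|_2 .\tag{3}$$

Fix a measurable function $\Psi$ of $n$-point sets, with $|\Psi|\le1$, that depends only on the ordered spacings. For a set $N$ of $n-r$ points and $0\le l\le r$, define the symmetric multilinear form

$$B(N)[e_1\cdots e_l]=\int_{[0,1]^r}\Psi(N\cup\{x_1,\dots,x_r\})\prod_{i=1}^l\Big(e_i(x_i)-\int e_i\Big)\,dx .$$

For $l=0$ we write $B(N)[1]$. Let $\|B(N)\|_l$ be the supremum of the absolute value of this form over atoms $e_1,\dots,e_l$. Then $|B(N)[e_1\cdots e_l]|\le\|B(N)\|_l\prod\|e_i\|_*$ for all $e_i$ in $L^2$.

In the rest of this section and in the next, $k$ is an even integer with $\lambda+1\le k\le\lambda+3$.

PROPOSITION 1. *Suppose Condition 0 holds. Let $0\le j<n$, $r=n-j$ and $1\le l\le\min(k,\lceil r/2\rceil)$. Then*

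$$E\|B(N_j)\|_l\le(L/r^{1/2})^l,\qquad\text{where }L=C_1\lambda^3 .$$

PROOF. (a) Let $N$ consist of $N_j$ and $\lfloor r/2\rfloor$ independent uniform points. It has $m\ge n/3$ points. Condition 0 is preserved when the observations after time $j$ are made uniform, so (1) holds for $N$. Also $B(N_j)$ is the conditional mean of $B(N)$. It therefore suffices to bound $E\|B(N)\|_l$. The atoms form a symmetric and separable set. So it suffices to bound $EB(N)[e_1\cdots e_l]$ when each $e_i$ is an atom chosen measurably as a function of $N$.

Let $G$ be the vector of ordered spacings of $N$. Its entries are a.s. distinct. Translate the gaps so that they appear in increasing order of length, and let $I_0,\dots,I_m$ be their new positions. This rearrangement preserves Lebesgue measure, and it carries a function $e$ into a function $\hat e$. If further points are moved along with their gaps, the ordered spacings of the enlarged set are unchanged. Consequently

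$$B(N)[e_1\cdots e_l]=\langle W_G,\hat e_1\otimes\dots\otimes\hat e_l\rangle ,$$

where $W_G$ depends on $G$ alone and integrates to zero in each variable.

In fact $W_G$ is the kernel of order $l$ in the Hoeffding decomposition of a symmetric function of $\lceil r/2\rceil$ uniform variables, and that function is bounded by 1. The terms of the decomposition are orthogonal (Efron and Stein (1981)). Hence

$$\|W_G\|_2^2\le\binom{\lceil r/2\rceil}{l}^{-1}\le(2k/r)^l .\tag{4}$$

(b) Given $G$, let $N'$ be a conditionally independent copy of $N$. For a bounded $L^2$-valued function $a$ of $N$, let $a'$ be the same function of $N'$, and put

$$[a]=\big(E\langle a,a'\rangle^k\big)^{1/(2k)} .$$

Note that $[a]\le(E\|a\|_2^{2k})^{1/(2k)}$. By the Schwarz inequality,

$$E\langle a,b'\rangle^k=E\big\langle E(a^{\otimes k}\mid G),E(b^{\otimes k}\mid G)\big\rangle\le[a]^k[b]^k .$$

Since $k$ is even, Minkowski's inequality now gives $[a+b]\le[a]+[b]$. Since $l\le k$, Hölder's inequality gives

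$$E\|E(a_1\otimes\dots\otimes a_l\mid G)\|_2^2=E\prod_i\langle a_i,a_i'\rangle\le\prod_i[a_i]^2 .$$

Constants may be subtracted from the $\hat e_i$, because $W_G$ integrates to zero in each variable. So (4) yields

$$|EB(N)[e_1\cdots e_l]|\le(2k/r)^{l/2}\prod_i[\hat e_i-c_i]$$

for any bounded real functions $c_i$ of $N$. It remains to show that every random atom $e$ admits such a $c$ with $[\hat e-c]\le C\lambda^{5/2}$.

Split $e$ according to its type, and use the triangle inequality. Atoms of type 0, or of type $K>m$, have $L^2$ norm at most $3^{1/2}$. So it is enough to prove the following: if $\kappa\le K\le m$, and $e$ is a random step function with at most $K$ steps and $|e|\le1$, then for a suitable $c$

$$[\hat e-c]\le C\lambda^{3/2}(K/n)^{1/2}.\tag{5}$$

(c) Let $f$ and $g$ be the densities of the laws of $N$ and $G$ with respect to their laws under $Q$. Put $\delta=C_2\lambda/n$. Let $\Omega$ be the event that

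$$f(N)\le2n^{C_0\kappa},\qquad g(G)\ge e^{-\kappa},\qquad\text{the $K$ longest gaps have total length}\le K\delta .$$

By (1), the first requirement fails with probability at most $4e^{-\kappa}$. The second fails with probability at most $e^{-\kappa}$.

The third is automatic if $K\delta\ge1$. Otherwise, under $Q$, the chance that $K$ specified gaps have total length above $K\delta$ is the chance that a Binomial $(m,K\delta)$ rv is below $K$. This is at most $e^{K-mK\delta/2}$. There are at most $(m+1)^K$ choices of the gaps. So for $C_2$ large, (1) shows that the third requirement fails with probability at most $3e^{-\kappa}$. Thus $P(\Omega^c)\le8e^{-\kappa}$.

Let $b_0,\dots,b_m$ be the values of $e$ just inside the left ends of the gaps of $N$, read from left to right. This sequence has at most $K$ runs of equal values. Let $c=\bar b$ be its average. Let $\sigma(i)$ be the original left-to-right rank of the gap $I_i$. Define

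$$a=1_\Omega\sum_{i\le m-K}(b_{\sigma(i)}-\bar b)\,1_{I_i}.$$

The function $\hat e-c-a$ is bounded by 2. On $\Omega$ it vanishes outside the $K$ longest gaps and the gaps that contain a jump of $e$. These have total length at most $2K\delta$. Since $\kappa\ge n^{1/2}$,

$$[\hat e-c-a]\le(8K\delta)^{1/2}+2(8e^{-\kappa})^{1/(2k)}\le C(K\delta)^{1/2}.\tag{6}$$

We now verify (2) for $a$, conditionally on $G$. We may suppose that $G$ meets its two requirements, since otherwise $a=0$. Then $|I_i|\le\delta$ for $i\le m-K$. For $y$ in $L^2$ put $y_i=\int_{I_i}y$, so that $\sum_{i\le m-K}y_i^2\le\delta\|y\|_2^2$.

Under $Q$, given $G$, the permutation $\sigma$ is uniformly distributed. For a fixed sequence $b$ in $[-1,1]^{m+1}$, the rv's $b_{\sigma(i)}$ are then negatively associated (Joag-Dev and Proschan (1983)). So, for coefficients of one sign, their joint moment generating function is at most the product of the marginal ones. Separate the two signs by the Schwarz inequality, and apply Hoeffding's bound for bounded rv's. This gives

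$$E_Q\Big(\exp\sum_{i\le m-K}y_i(b_{\sigma(i)}-\bar b)\,\Big|\,G\Big)\le e^{\delta\|y\|_2^2}.$$

The exponent is linear in $b$. Its maximum over sequences with at most $K$ runs is therefore attained at a $\pm1$ sequence with at most $K$ runs. There are at most $2(m+1)^K$ of these. On $\Omega$, the conditional law of $\sigma$ under $P$ has density $f/g\le2n^{C_0\kappa}e^\kappa$ with respect to the uniform law. Hence

$$E(e^{\langle y,a\rangle}\mid G)\le1+4n^{C_0\kappa}e^\kappa(m+1)^Ke^{\delta\|y\|_2^2}\le\exp(R+\delta\|y\|_2^2)$$

with $R=\lceil CK\lambda\rceil$. Given $G$, the vector $a$ lies in a space of dimension at most $n+1\le R^2$. Lemma 2 gives $[a]^2\le CkR\delta\le C\lambda^3K/n$. Together with (6), this proves (5). □

**4. The main theorem on convergence of the ordered spacings.**

CONDITION 1. For some $\eta>0$ we have $E\|A_{ij}\|_*^2\le\eta^2(j-i)$ whenever $0\le i<j\le n$.

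THEOREM 1 (*Approximation of the ordered spacings in total variation*). *Let $\kappa$ be an integer with $n^{1/2}\le\kappa\le n$, and suppose Condition 1 holds for this $\kappa$. Then*

$$\Delta_n\le\frac1\kappa\sum_{t=1}^nE\omega_t+C(\log n)^4\eta^{2/3}.\tag{7}$$

PROOF. Put $\theta=\eta^{2/3}$ and $\rho=3^{1/2}L\theta$. We may assume that $\theta\le1$ and $\rho\le1/e$, since otherwise (7) is trivial.

(a) *Stopping.* Divide $(0,n]$ into successive *blocks* $(a,b]$, starting from $a=0$, by the rule $n-b=\lfloor(n-a)/2\rfloor$. There are at most $C\lambda$ blocks. For $t$ in the block $(a,b]$, with $r=n-a$, consider the inequalities

$$\sum_{s\le t}\omega_s\le\kappa,\qquad\|A_{at}\|_*^2\le\theta^2r,\qquad\sum_{a<s\le t}\|d_s\|_*^2\le\theta^2r .\tag{8}$$

Each $A_{at}$ is a sum over dyadic subintervals of the block, with at most one of each length. So Condition 1 gives the Rademacher–Menshov bound

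$$E\max_{a<t\le b}\|A_{at}\|_*^2\le(1+\log_2n)^2\eta^2r .$$

By Markov's inequality, (8) fails for some $t\le n$ with probability at most

$$\kappa^{-1}\sum E\omega_t+C\lambda^3\eta^2/\theta^2 .\tag{9}$$

Whether (8) holds at $t$ is determined by $\mathscr F_{t-1}$. From the first failure onward, replace the observations by independent uniform ones. This changes $\Delta_n$ by at most (9), and the new sequence satisfies (8) for all $t$.

Summing over blocks gives $\|A_{0t}\|_*\le4\theta n^{1/2}$ for the new sequence. By (3) and $\kappa^2\ge n$, it satisfies Condition 0. We work with the new sequence from now on.

(b) *An identity.* Extend $B(N)[\,\cdot\,]$ linearly to formal commutative polynomials in elements of $L^2$. Products inside the brackets are formal, not pointwise. Since $p_t=1+d_t$ and $\int d_t=0$, an $\mathscr F_{t-1}$-measurable polynomial $U$ of degree at most $n-t$ satisfies

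$$E\big(B(N_t)[U]\mid\mathscr F_{t-1}\big)=B(N_{t-1})[(1+d_t)U].\tag{10}$$

We choose $U$ so as nearly to cancel the factors $1+d_t$.

Take a block $(a,b]$ with $r=n-a\ge6k$. Let $h_{l,t}$ be the sum of all monomials of degree $l$ in $d_{a+1},\dots,d_t$. Thus $h_{0,t}=1$, and $h_{l,a}=0$ for $l\ge1$. Put

$$U_t=\sum_{l=0}^{k-1}(-1)^lh_{l,t}.$$

From $h_{l,t}=h_{l,t-1}+d_th_{l-1,t}$ and the evenness of $k$ we get

$$(1+d_t)U_t=U_{t-1}-d_th_{k-1,t}.$$

Now $U_t$ is $\mathscr F_{t-1}$-measurable. Applying (10) and summing over the block, we obtain

$$EB(N_b)[1]-EB(N_a)[1]=-\sum_{l=1}^{k-1}(-1)^lEB(N_b)[h_{l,b}]-\sum_{t=a+1}^bEB(N_{t-1})[d_th_{k-1,t}].\tag{11}$$

(c) *Estimates.* Say that a homogeneous polynomial has *weight* at most $w$ if it is a sum of terms $ce_1\cdots e_l$ with $\sum|c|\prod\|e_i\|_*\le w$. The power sum $s_i=\sum_{a<u\le t}d_u^{\,i}$ has weight at most $(\theta r^{1/2})^i$. For $i=1$ this is the second inequality in (8), and for $i\ge2$ it follows from the third. Newton's identity

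$$l\,h_{l,t}=\sum_{i=1}^ls_i\,h_{l-i,t}$$

shows by induction that $h_{l,t}$ has weight at most $(\theta r^{1/2})^l$.

For $a\le j\le b$ we have $n-j\ge r/3\ge2k$, so Proposition 1 applies for every $l\le k$. Since $n\rho^{k-1}\le1$, the right side of (11) is bounded in absolute value by

$$\sum_{l=1}^{k-1}\rho^l+n\rho^k\le3\rho .$$

The blocks with $r<6k$ contain fewer than $6k$ indices in all. For each such index $t$ we have $n-t+1\ge r/2$. So (10) with $U=1$, and Proposition 1 with $l=1$, give

$$|EB(N_t)[1]-EB(N_{t-1})[1]|=|EB(N_{t-1})[d_t]|\le\rho .$$

Finally, $B(N_0)[1]=E_Q\Psi$ and $B(N_n)[1]=\Psi(N_n)$. Adding the estimates gives

$$|E\Psi(N_n)-E_Q\Psi|\le C\lambda\rho\le C\lambda^4\theta .$$

Take the supremum over indicators $\Psi$, and add (9). □

**5. Some variations on the main theorem.** For $q\ge1$ let

$$v_q(e)=\sup\Big(\sum_i|e(x_i)-e(x_{i-1})|^q\Big)^{1/q},$$

the supremum being over $0\le x_0<x_1<\dots\le1$. Constants may now depend on the fixed quantities in the hypotheses.

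LEMMA 3. *If $1\le q<2$, then $\|e\|_*\le(\kappa/n)^{1/2}\{\|e\|_\infty+C_q\,\kappa^{-1/q}v_q(e)\}$.*

PROOF. Let $v=v_q(e)$, and let $w(x)$ be the $q$th power of the $q$-variation of $e$ on $[0,x]$. Then $|e(y)-e(x)|^q\le w(y)-w(x)$ for $x<y$. Cut $[0,v^q]$ into $K$ equal parts, and average $e$ over their inverse images under $w$. This gives a function $e_K$ with at most $K$ steps, for which $\|e_K\|_\infty\le\|e\|_\infty$ and $|e-e_K|\le vK^{-1/q}$ a.e.

Write $e=e_\kappa+\sum(e_{2K}-e_K)$, where $K=\kappa,2\kappa,\dots$. The first term has norm at most $(\kappa/n)^{1/2}\|e\|_\infty$. Also

$$\|e_{2K}-e_K\|_*\le(4K/n)^{1/2}\,2vK^{-1/q}.$$

This holds by definition when $4K\le n$, and by (3) otherwise. Now sum the geometric series. □

CONDITION 2. There are constants $M$, $1\le q<2$ and $H<\frac34$, not depending on $n$, such that

(i) $Ev_q(p_t)^2\le M^2$ and $Ev_2(p_t^{1/2})^2\le M^2$ for all $t$;

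(ii) $E\|A_{ij}\|_\infty^2\le M^2(j-i)^{2H}$ for all $i<j$.

Part (i) holds if the $p_t$ have uniformly bounded variation, because $v_2(p^{1/2})^2\le v_1(p)$. It also holds if the $p_t^{1/2}$ satisfy a uniform Hölder condition of order greater than $\frac12$.

COROLLARY 1 (*Convergence of the ordered spacings in total variation*). *If Condition 2 holds, then $\Delta_n=O(n^{-\gamma})$ for some $\gamma>0$. If* (ii) *is replaced by*

$$E\|A_{ij}\|_\infty^2\le M^2(j-i)\,n^{1/2}(\log n)^{-14},$$

*then still $\Delta_n\to0$.*

PROOF. On each cell, $\bar p_t^{1/2}$ lies between the infimum and the supremum of $p_t^{1/2}$. So $\omega_t\le v_2(p_t^{1/2})^2/\kappa$, and the first term of (7) is at most $M^2n/\kappa^2$. By Lemma 3 and Minkowski's inequality, Condition 1 holds with

$$\eta=(\kappa/n)^{1/2}\max_{i<j}\big\{E\|A_{ij}\|_\infty^2/(j-i)\big\}^{1/2}+C_qM\kappa^{1/2-1/q}.$$

The last term is bounded by a negative power of $n$.

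For the first claim we may assume $H\ge\frac12$. Take $\kappa=\lceil n^{5/4-H}\rceil$. Then $n/\kappa^2\le n^{2H-3/2}$, and the first term of $\eta$ is $O(n^{(H-3/4)/2})$.

For the second claim take $\kappa=\lceil n^{1/2}\lambda\rceil$. Then $n/\kappa^2\to0$ and $\eta=O(\lambda^{-13/2})$. □

EXAMPLE 1 (Linear processes with the tails redrawn). Let $Y_t=\varepsilon_t+\mu_t$, where $\mu_t=\sum_{j\ge1}a_j\varepsilon_{t-j}$ and $a_j=O(j^{-\beta})$ with $\frac34<\beta<1$. Let the $\varepsilon_t$ be i.i.d. with mean 0 and finite variance. Suppose their density $g$ has two continuous derivatives, with $g'\in L^1$ and $g',g''\in L^2$.

Let $F$ and $f$ be the df and density of $Y_t$. Fix a compact interval $J$ on which $f>0$, with $0<P(Y_t\in J)<1$. Put $X_t=F(Y_t)$ if $Y_t\in J$. Otherwise draw $X_t$ independently and uniformly from $[0,1]\setminus F(J)$. Then $\Delta_n=O(n^{-\gamma})$ for some $\gamma>0$.

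PROOF. Let $\mathscr F_t$ be generated by the innovations and redrawings up to time $t$. Put $g_t=g(\cdot-\mu_t)$, so that $f=Eg_t$. On $F(J)$ we have $p_t=(g_t/f)\circ F^{-1}$, and off $F(J)$ it is constant. Hence $v_1(p_t)\le C$ and $\|A_{ij}\|_\infty\le C\sup|\sum_{i<t\le j}(g_t-f)|$.

The Hilbert norm $(\int_{\mathbb R}u^2+u'^2)^{1/2}$ dominates the supremum norm, and $\mu\mapsto g(\cdot-\mu)$ is Lipschitz for it. Put $a_j=0$ for $j\le0$. The Efron–Stein inequality, applied to each coordinate in this Hilbert space, gives

$$E\|A_{ij}\|_\infty^2\le C\sum_s\Big(\sum_{i<t\le j}|a_{t-s}|\Big)^2\le C(j-i)^{3-2\beta}.$$

So Condition 2 holds with $H=\frac32-\beta$. □

## II. TESTS OF FIT

**6. A problem.** A time series $Y_1,\dots,Y_n$ is observed. The hypothesis to be tested is that its marginal df is a given continuous $F$, and the serial dependence is an unknown nuisance. Put $X_t=F(Y_t)$.

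Under positive dependence, the chi-square and empirical df tests reject a true hypothesis too often (Gleser and Moore (1983)). Under long memory the rejection probability can tend to 1 (Beran and Ghosh (1991)). Tests based on ordered spacings behave differently.

COROLLARY 2 (*Validity of spacings tests under dependence*). *Suppose Condition 2 holds, or the hypotheses of Theorem* 3(i) *below hold. Then, for some $\gamma>0$, the rejection probabilities under $P$ and $Q$ differ by $O(n^{-\gamma})$, uniformly over all tests based on the ordered spacings. Every limit in distribution for functions of the ordered uniform spacings also holds under $P$.*

PROOF. In both cases $\Delta_n=O(n^{-\gamma})$, and total variation distance does not increase under measurable maps. □

This covers the convergence in distribution of the ordered spacings process in the weighted supremum metrics of Shorack (1972, Theorem 2), with the same limiting covariance

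$$s/(1-s)-\log(1-s)\log(1-t),\qquad0\le s\le t<1 .$$

It also covers the linear combinations in his Theorem 5, the largest and smallest spacings, and the nonnormal limits of Darling (1953). See Pyke (1965) for many more statistics. No long-run variance or memory parameter has to be estimated.

The closest earlier results that we know of are of three kinds.

For independent observations, Čibisov (1961) and Lockhart (2016) showed that no symmetric spacings test detects alternatives $1+n^{-1/2}h$. The idea of averaging over the order of the gaps is due to Čibisov. Sethuraman and Rao (1970) found that sums of functions of spacings begin to have power at distance $n^{-1/4}$.

For absolutely regular sequences, Takahata and Yoshihara (1987) obtained a central limit theorem of the independent form for one local statistic, the integrated squared error of a density estimate.

Whole unordered samples have been compared with i.i.d. ones by de Bernardini, Gallesco and Popov (2018), for Markov chains close to independence, and by Han and Niles-Weed (2024), for independent observations with different laws. The latter also exploit cancellation in symmetric polynomials. A comparison of whole samples cannot give Corollary 2, since here the order statistics may be asymptotically singular to those of an independent uniform sample; see Example 4.

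**7. A converse.** We use a version of the statistic of Sherman (1950),

$$T_n=\sum_{i=0}^n(D_{ni}-1/n)^+=\int V(x)\,dx .$$

Here $V(x)$ indicates that $(x,x+1/n)$ contains no observation, and integrals in $x$ run over $[0,1-1/n]$. Put

$$P_t(x)=\int_x^{x+1/n}p_t,\qquad\pi(x)=\prod_{t=1}^n(1-P_t(x)).$$

Moving one observation changes $T_n$ by at most $1/n$. So for independent observations with densities $p_t$, the bounded differences inequality (McDiarmid (1989)) gives

$$P\Big(n^{1/2}\Big|T_n-\int\pi\Big|>z\Big)\le2e^{-2z^2}.\tag{12}$$

Under $Q$ we have $\int\pi=e^{-1}+O(1/n)$.

LEMMA 4. *Suppose that on an interval $J$ each $p_t$ has supremum and 2-variation at most $M$. Then, with $c>0$ and $C$ depending only on $M$,*

$$\int\pi\ge e^{-1}+\frac c{n^2}\int_JA_{0n}^2-\frac Cn-\frac1{n^2}\sum_t\|p_t\|_2^2 .$$

PROOF. Let $z(x)=\sum P_t(x)-1=\int_x^{x+1/n}A_{0n}$. Then

$$\pi\ge e^{-1-z}-\sum P_t^2,\qquad\int P_t^2\le n^{-2}\|p_t\|_2^2,\qquad\int z\le1/n .$$

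We always have $e^{-z}\ge1-z$. On $J'=\{x:[x,x+1/n]\subset J\}$ we have $|z|\le M+1$, and hence $e^{-z}\ge1-z+cz^2$.

Now $|nz(x)-A_{0n}(x)|$ is at most the oscillation of $A_{0n}$ on $[x,x+1/n]$. The square of that oscillation has integral at most $(nM)^2/n$ over $J'$. Since $J\setminus J'$ has length at most $1/n$, we get

$$\int_{J'}z^2\ge\tfrac12n^{-2}\int_JA_{0n}^2-C/n .$$

Combining these bounds proves the lemma. □

THEOREM 2 (*Detection by the ordered spacings*). *Suppose $v_2(p_t)\le M$ a.s. for all $t$ and $n$, and*

$$\|A_{0n}\|_2\big/\big(n^{3/4}(\log n)^{1/2}\big)\to_p\infty .$$

*Then $n^{1/2}(T_n-e^{-1})\to_p\infty$ and $\Delta_n\to1$.*

PROOF. We have $p_t\le M+1$, so $P_t\le C/n$ and $\pi$ is bounded away from 0. For fixed $x$, the rv $\xi(x)=V(x)/\pi(x)-1$ is the last term of the uniformly bounded martingale

$$\prod_{s\le t}\frac{1\{X_s\notin(x,x+1/n)\}}{1-P_s(x)}-1,\qquad 0\le t\le n .$$

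If $|x-x'|\ge1/n$, the increments of the martingales at $x$ and $x'$ have conditional covariance $O(n^{-2})$. Thus $|E\xi(x)\xi(x')|\le C/n$. Extend $\xi$ and $\pi$ by 0 to $[0,1]$. Then $E(\int_I\xi)^2\le C|I|/n$ for every interval $I$.

Let $\Pi_\nu$ denote averaging over the dyadic intervals of length $2^{-\nu}$. The last bound gives $E\|\Pi_\nu\xi\|_2^2\le C2^\nu/n$. Also $v_2(\pi)\le1+\sum v_2(P_t)\le1+M$, so that $\|\pi-\Pi_\nu\pi\|_2\le C2^{-\nu/2}$. With $\nu_1=\lceil\log_2n\rceil$ we have

$$T_n-\int\pi=\langle\pi,\xi\rangle=\langle\pi,\Pi_0\xi\rangle+\sum_{\nu=1}^{\nu_1}\langle(\Pi_\nu-\Pi_{\nu-1})\pi,\Pi_\nu\xi\rangle+\langle\pi-\Pi_{\nu_1}\pi,\xi\rangle .$$

Each term has mean absolute value $O(n^{-1/2})$. Lemma 4 with $J=[0,1]$ now gives

$$n^{1/2}(T_n-e^{-1})\ge cn^{-3/2}\|A_{0n}\|_2^2-O_p(\lambda)\to_p\infty .$$

Under $Q$ the left side is bounded in probability, by (12). □

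Theorem 2 also gives consistency. If $v_2(p_t)\le M$ and $n^{-1}\sum p_t$ converges in probability in $L^2$ to a nonuniform density, then the test that rejects for large $T_n$ has power tending to 1.

EXAMPLE 2 (Corollary 1 fails for $H=\frac34$). Let the $X_t$ be independent with density $1+bn^{-1/4}(2u-1)$. Then Condition 2(i) holds, and $\|A_{ij}\|_\infty\le b(j-i)^{3/4}$. For large $n$, Lemma 4 gives $\int\pi\ge e^{-1}+cb^2n^{-1/2}-C/n$, with $c$ free of $b$. By (12), $\liminf\Delta_n>0$ when $b$ is large.

EXAMPLE 3 (Corollary 1 fails for $q=2$). Let $n$ be even, and let the first $n/2$ observations be independent and uniform. Let $V_1(x)$ indicate that $(x,x+1/n)$ lies in $[0,1]$ and contains none of them. Put $g(y)=n\int_{y-1/n}^yV_1$. Given the first half, let the other observations be independent with density

$$1+bn^{-1/2}\Big(g-\int g\Big).$$

Since $0\le g\le1$ and $|g'|\le n$, this density satisfies a Hölder condition of order $\frac12$ with constant $b$. For large $n$ so does its square root. Also $\|A_{ij}\|_\infty\le b(j-i)^{1/2}$. Thus the inequalities of Condition 2 hold with $q=2$ and $H=\frac12$.

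Given the first half, $T_n$ has mean

$$\int V_1(1-P_n)^{n/2}=e^{-1/2}\Big\{\int V_1-\tfrac12bn^{-1/2}\Big\|g-\int g\Big\|_2^2\Big\}+O(1/n),$$

and it obeys the bound (12) about this mean. Here $\int V_1=e^{-1/2}+O_p(n^{-1/2})$, whatever $b$ may be.

The function $g$ is 0 on those gaps of the first half that are shorter than $1/n$. It is 1 at points farther than $1/n$ from both ends of their gap. The lengths of these two sets have positive limits in probability. So $\|g-\int g\|_2$ exceeds a positive constant with probability tending to 1. For large $b$, therefore, $\Delta_n$ stays bounded away from 0.

**8. Gaussian sequences.** Let $Y_t$ be a stationary standard normal sequence with correlations $r_j$. Let $\Phi$ and $\varphi$ be the standard normal df and density, and put $X_t=\Phi(Y_t)$. The same $X_t$ arise in the problem of Section 6 from any continuous strictly increasing transform of $Y_t$. No tails are redrawn here. The conditional densities are not uniformly bounded, so we return to Theorem 1.

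THEOREM 3 (*The critical memory for Gaussian sequences*). *Suppose $Y_t$ has a spectral density that is bounded away from 0.*

(i) *If $r_j=O(j^{-\alpha})$ for some $\alpha>\frac12$, then $\Delta_n=O(n^{-\gamma})$ for some $\gamma>0$.*

(ii) *Suppose $r_j\sim c_0j^{-\alpha}$ with $c_0>0$. If $\alpha=\frac12$, then $\liminf\Delta_n>0$. If $0<\alpha<\frac12$, then $\Delta_n\to1$.*

PROOF. By the spectral hypothesis we may write $Y_t=Z_t+\sigma\varepsilon_t$ with $0<\sigma<1$. Here the $\varepsilon_t$ are independent standard normal rv's, and $Z$ is an independent stationary Gaussian sequence. Its covariances are $\rho_0=\tau^2=1-\sigma^2$ and $\rho_j=r_j$ for $j\ne0$.

Let $\mathscr F_t$ be generated by all of $Z$ and by $\varepsilon_1,\dots,\varepsilon_t$. Let $\psi_\nu$ be the orthonormal Hermite polynomials, regarded also as functions of $u=\Phi(y)$. Mehler's formula gives

$$p_t(\Phi(y))=\frac{\varphi((y-Z_t)/\sigma)}{\sigma\varphi(y)}=\sum_{\nu\ge0}\tau^\nu\psi_\nu(Z_t/\tau)\psi_\nu(y).$$

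Hence, with $m=j-i$,

$$A_{ij}=\sum_{\nu\ge1}S_\nu\psi_\nu,\qquad ES_\nu^2=\sum_{s,t=1}^m\rho_{s-t}^{\,\nu},\tag{13}$$

where $S_\nu=\tau^\nu\sum_{i<t\le j}\psi_\nu(Z_t/\tau)$.

Consider (i). We may assume $\alpha<1$. Put $\beta=(\alpha-\frac12)/2<\frac14$ and $\kappa=\lceil n^{1/2+\beta}\rceil$.

We first bound $E\omega_t$, which is at most $E\|p_t-\bar p_t\|_1$. The two end cells contribute at most $4/\kappa$. The other cells contribute at most $\kappa^{-1}$ times the expected variation of $p_t$ over them, and they lie within $|y|\le(2\lambda)^{1/2}$.

The derivative of $p_t(\Phi(y))$ in $y$ is $p_t(\Phi(y))(Z_t-\tau^2y)/\sigma^2$. Weighting the law of $Z_t$ by $p_t(\Phi(y))$ produces its conditional law given $Y_t=y$, which is $N(\tau^2y,\tau^2\sigma^2)$. So the derivative has mean absolute value at most $\tau/\sigma$. It follows that $E\omega_t\le C\lambda^{1/2}/\kappa$, and the first term of (7) is $O(\lambda^{1/2}n^{-2\beta})$.

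We next verify Condition 1. Since $|\rho_j|\le\tau^2$ and $\sum\rho_j^2<\infty$, (13) gives

$$ES_1^2\le Cm^{2-\alpha},\qquad ES_\nu^2\le Cm\tau^{2\nu}\quad(\nu\ge2).$$

To bound $\|\psi_\nu\|_*$, split $\psi_\nu$ at $|y|=y_0$. Apply Lemma 3 with $q=1$ to the central part, and apply (3) to the tails.

For $\nu=1$ take $y_0^2=2\lambda$. This gives $\|\psi_1\|_*\le C(\kappa\lambda/n)^{1/2}$.

For $\nu\ge2$ take $y_0^2=\lambda/8$. On $[-y_0,y_0]$ we have $1/\varphi\le Cn^{1/16}$. Since $\psi_\nu'=\nu^{1/2}\psi_{\nu-1}$,

$$\int_{-y_0}^{y_0}(|\psi_\nu|+|\psi_\nu'|)\,dy\le C\nu^{1/2}n^{1/16}.$$

The supremum and the variation of the central part obey a bound of the same form. As $(\kappa/n)^{1/2}\le2n^{-1/8}$, the central part has $\|\cdot\|_*$ norm at most $C\nu^{1/2}n^{-1/16}$.

The standard bound $\|\psi_\nu\|_4\le3^{\nu/2}$ and the Schwarz inequality show that the tails have $L^2$ norm at most

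$$\min(1,3^{\nu/2}n^{-1/64})\le(3^{\nu/2}n^{-1/64})^\varepsilon$$

for any $0<\varepsilon<1$. Choose $\varepsilon$ so that $\tau3^{\varepsilon/2}<1$. Minkowski's inequality now gives

$$\big(E\|A_{ij}\|_*^2/m\big)^{1/2}\le C\big(\lambda^{1/2}n^{-\beta/2}+n^{-1/16}+n^{-\varepsilon/64}\big).$$

So (i) follows from Theorem 1.

Consider (ii), and take $i=0$ and $j=n$ in (13). The rv $S_1$ is normal, with variance asymptotic to a positive multiple of $n^{2-\alpha}$. Also

$$\sum_{\nu\ge2}ES_\nu^2\le C\sum_{s,t=1}^n\rho_{s-t}^2=o(n^{2-\alpha}).$$

On $J=[\frac14,\frac34]$, the $p_t$ and their derivatives are bounded uniformly in $Z$. Moreover $E\|p_t\|_2^2=\sum_{\nu\ge0}\tau^{2\nu}<\infty$. Lemma 4 therefore gives

$$n^{1/2}\Big(\int\pi-e^{-1}\Big)\ge n^{1/2-\alpha}\big(c\zeta_n^2-o_p(1)\big),$$

where $c>0$ and $\zeta_n=S_1/(ES_1^2)^{1/2}$ is standard normal.

Given $Z$, the observations are independent, so (12) holds conditionally. If $\alpha<\frac12$, we conclude that $n^{1/2}(T_n-e^{-1})\to_p\infty$, and so $\Delta_n\to1$. If $\alpha=\frac12$, then for each $z>0$

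$$\liminf P\big(n^{1/2}(T_n-e^{-1})>z\big)\ge\tfrac12P(c\zeta^2>z+2),$$

with $\zeta$ standard normal. Under $Q$, the upper limit of the same probability is at most $2e^{-2z^2}$. This is strictly smaller when $z$ is large. □

EXAMPLE 4 (Fractional Gaussian noise). For Hurst index $\frac12<H<1$, the spectral density is bounded away from 0, and $r_j\sim H(2H-1)j^{2H-2}$. By Theorem 3,

$$\Delta_n\to0\qquad\text{if and only if}\qquad H<\tfrac34 .$$

On the other hand, $\sum\Phi^{-1}(X_t)$ is a function of the order statistics. It is $N(0,n^{2H})$ under $P$ and $N(0,n)$ under $Q$. So for $\frac12<H<\frac34$, the total variation distance from the independent case tends to 1 for the order statistics and to 0 for the ordered spacings.

REMARK 1. Outside the Gaussian case we have found the critical exponent, but not a necessary and sufficient condition. Corollary 1 and Theorem 2 differ by a power of $\log n$ and in the norm placed on $A_{ij}$, and the corollary requires its bound for all $i<j$. We have not treated estimated parameters in $F$, and we have not shown that the redrawing in Example 1 can be omitted.
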